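# Context Tree Estimation via Normalized Maximum Likelihood: Consistency, Inconsistency and Hardness

Claude

*Autonomous unpublished manuscript*

***Abstract*— BIC is known to estimate the context tree of any finite-alphabet stationary ergodic process consistently, and in linear time, when the hypothetical trees have depth $D(n)=o(\log n)$, $D(n)\to\infty$. This paper treats the Normalized Maximum Likelihood (NML) version of MDL over complete trees, with or without a tree codelength of bounded cost per leaf. For $D(n)\to\infty$, NML is strongly consistent for every stationary ergodic process if $D(n)=o((\log n)^{1/6})$, and for those with finite context tree if $D(n)=o(\log n)$. It fails within the range where BIC succeeds: for every nondecreasing $D(n)=o(\log n)$ that reaches $2\sqrt{\log n}$ infinitely often, there is a stationary ergodic process for which NML almost surely errs infinitely often at a context of length three. Computing the estimator from the table of counts is NP-hard. Under the Exponential Time Hypothesis, it cannot be computed in time polynomial in $n$ for polynomial-time computable depth bounds with $C\log\log n\le D(n)=o(\log n)$, where $C$ is a constant.**

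***Index Terms*— Context tree, inconsistency, infinite memory, Minimum Description Length (MDL), Normalized Maximum Likelihood (NML), NP-hardness, Shtarkov sum.**

## I. Introduction

The processes considered here are stationary and have a finite alphabet. The context tree of such a process records, for each past, how many recent symbols determine the law of the next one. The tree may be infinite.

Csiszár and Talata [3] proved that the Bayesian Information Criterion (BIC) estimates this tree consistently for every ergodic process, using hypothetical trees of depth $o(\log n)$. They proved the same for the Krichevsky–Trofimov (KT) version of MDL, under a frequency restriction when the tree is infinite. They also showed that both estimators can be computed in linear time by the Context Tree Maximizing (CTM) method [20]. Later work removed the depth bound for BIC [5], [18] and gave non-asymptotic bounds for penalized likelihood [6].

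One standard criterion is missing from this theory. The NML code [16], [14] minimizes worst-case regret and is the canonical form of MDL [7], to which BIC and KT are commonly viewed as approximations. For Markov order estimation it is consistent with an order bound proportional to $\log n$ [2]; for its behavior under infinite memory see [17]. It was left out of [3] because it did not seem to admit a CTM implementation. We know of no result on its consistency or complexity for context trees. Expansions of its normalizing sum, as in [14], [10], concern a fixed model.

We show that for context trees NML is worse than its approximations, both statistically and computationally. Its largest safe depth lies between two powers of $\log n$, namely $(\log n)^{1/6}$ and $(\log n)^{1/2}$. Beyond the latter it is inconsistent, even when a prefix code for the tree is included. We also show that the estimator is NP-hard to compute. Hardness of NML was known for parent selection in Bayesian networks [11], but there BIC is hard as well.

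Both negative results arise because the NML penalty is not a sum over leaves. A large subtree can make some strings so unlikely under the NML distribution that leaves containing them cost almost nothing. The consistency proof must therefore limit how unlikely a string can become, uniformly over all trees.

Section II states the results. Sections III and IV prove consistency and inconsistency, and Section V proves hardness. Section VI contains remarks, and the Appendix collects auxiliary bounds.

## II. Notation and Statement of the Main Results

Let $A=\{0,\dots,|A|-1\}$, $|A|\ge2$, and $\kappa=(|A|-1)/2$. Logarithms are natural, $\mathrm{KL}$ is information divergence, and $c,C$ are positive constants that may change between occurrences. Auxiliary symbols are local to their sections.

We write $u\succeq s$ if $s$ is a postfix of $u$. A *tree* is always complete. It is specified by its set of *internal nodes*, which can be any postfix-closed set of strings. Its *leaves* are the minimal strings outside this set, and $T$ also denotes the set of leaves. A *split* makes one leaf internal. A tree *refines* another if it has all the internal nodes of the latter. The truncation $T|_K$ keeps the internal nodes of length less than $K$.

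A string $s$ with $Q(s)>0$ is a *memory word* of the process $Q$ if the law of the next symbol is $Q(\cdot|s)$ for almost every past ending in $s$. A *context* is a memory word with no shorter memory word as a postfix. The internal nodes of the *context tree* $T_0$ are the strings of positive probability that are not memory words. This is the tree of [3], completed by leaves of probability zero.

Let $D=D(n)\ge1$ be the depth bound. As in [6], the sample is $x=x_{1-D}^n$, and its first $D$ symbols serve only as an initial string. The *list* of $s$ consists of the symbols $x_i$, $1\le i\le n$, that are preceded by $s$, in their order. Its length is $N(s)$, the symbol $a$ occurs in it $N(s,a)$ times, and $\hat Q_s$ is its empirical distribution. Put
$$\mathrm{ML}_s=\prod_a \hat Q_s(a)^{N(s,a)},\qquad \mathrm{ML}_T(x)=\prod_{s\in T}\mathrm{ML}_s .$$

*Definition 2.1:* The *Shtarkov sum* of a tree of depth at most $D$ is
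$$\Sigma_T(n)=|A|^{-D}\sum_{y\in A^{D+n}}\mathrm{ML}_T(y).$$
The *NML estimator* $\hat T_n$ is any minimizer, over such trees, of
$$\mathrm{NML}_T(x)=-\log \mathrm{ML}_T(x)+\log\Sigma_T(n)+\Gamma(T).$$
The tree cost $\Gamma$ may depend on $n$. It is assumed to satisfy, for a constant $\beta\ge0$,
$$0\le\Gamma(T)-\Gamma(T')\le\beta(|T|-|T'|)\quad\text{whenever $T$ refines $T'$.}$$

*Remark 2.2:* The sum $\Sigma_T(n)$ is at least 1, does not depend on $D$, and does not decrease under refinement. The choice $\Gamma=0$ follows the convention of [3]. A cost of one bit per node turns the criterion into the length of a two-part prefix code. Complete trees are used because the normalization runs over all sequences.

*Theorem 2.3:* Let $Q$ be stationary and ergodic, and let $D(n)\to\infty$.

(a) If $D(n)=o((\log n)^{1/6})$, then for every $K$ we have $\hat T_n|_K=T_0|_K$ eventually almost surely.

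(b) If $T_0$ is finite and $D(n)=o(\log n)$, then $\hat T_n=T_0$ eventually almost surely.

*Proof:* See Section III. □

*Theorem 2.4:* Let $D(n)=o(\log n)$ be nondecreasing, with $D(n)\ge2\sqrt{\log n}$ for infinitely many $n$. For every alphabet and every tree cost as in Definition 2.1, there is a stationary ergodic process with the following properties. All strings have positive probability, the strings $b00$, $b\in A$, are contexts, and almost surely
$$\hat T_n|_4\ne T_0|_4\quad\text{for infinitely many }n,$$
whichever minimizers are chosen.

*Proof:* See Section IV. □

*Theorem 2.5:* Fix the alphabet and a tree cost as in Definition 2.1.

(a) It is NP-hard to find an NML tree, given $D$ and the counts $N(s,a)$, $s\in A^D$, $a\in A$, in binary notation.

(b) There is a constant $C$ with the following property. Let $D(n)$ be computable in time polynomial in $n$, with $C\log\log n\le D(n)=o(\log n)$. If $\hat T_n$ can be computed from the sample in time polynomial in $n$, then 3-SAT with $v$ variables can be decided in time $2^{O(\sqrt v)}$, contrary to the Exponential Time Hypothesis [9].

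Both assertions remain true for minimization to within an additive constant.

*Proof:* See Section V. □

The proofs use a mixture representation of $\Sigma_T$. A *parameter* $\theta$ assigns a distribution $\theta(\cdot|s)$ to each leaf, and thus to each string ending in a leaf. Let $\pi$ be the product over the leaves of the Dirichlet$(\frac12,\dots,\frac12)$ laws. Let $R_s$ be the ratio of $\mathrm{ML}_s$ to the KT probability [12] of the list of $s$, and let $F=\prod_{s\in T}R_s$. With a uniformly distributed initial string,
$$\Sigma_T(n)=\int \mathrm E_\theta F\;\pi(d\theta).\tag{1}$$
Stirling's formula gives, with a constant $c_A>0$,
$$c\le\frac{R_s}{(N(s)+1)^\kappa}\le C,\qquad R_s=c_AN(s)^\kappa\Big(1+O\big(1/\min_aN(s,a)\big)\Big).\tag{2}$$
Strings in $A^D$ are called *states*. A sequence is *$\theta$-typical* if
$$|N(x,a)-\theta(a|x)N(x)|\le n^{0.6}|A|^{-D}\quad\text{for all states $x$ and all $a$.}$$

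## III. Consistency of the NML estimator

**Proof of Theorem 2.3**

By Lemma 7.1, all differences of penalties are $n^{o(1)}$. Hence Lemma 7.3(a) shows that any fixed internal node of $T_0$ is eventually not a leaf of $\hat T_n$.

For (a), suppose that a fixed leaf $s_0$ of $T_0$ is internal in $\hat T_n$, with $m$ leaves below it. Pruning at $s_0$ undoes at least $m/|A|$ splits. By Lemma 3.1 below, it lowers the penalty by at least $cm\log n$. It lowers $\log\mathrm{ML}$ by at most $m\cdot o(\log n)$, by Lemma 7.3(b), and not at all if $Q(s_0)=0$. This eventually contradicts minimality. Only finitely many nodes matter for a given $K$, so (a) follows.

For (b), $\hat T_n$ eventually refines $T_0$. If $T$ is a proper refinement, then (15) gives
$$\log\Sigma_T-\log\Sigma_{T_0}\ge\kappa(|T|-|T_0|)\log n-O(D|T|)\ge c|T|\log n .$$
The likelihood gain is only $|T|\cdot o(\log n)$. □

*Lemma 3.1:* Let $D=o((\log n)^{1/6})$. Uniformly over trees $T$ of depth at most $D$ that arise from a tree $T'$ by one split,
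$$\log\Sigma_T(n)-\log\Sigma_{T'}(n)\ge\big(\kappa(|A|-1)-o(1)\big)\log n .$$

*Proof:* Put $L=\max\{D,\log\log n\}$ and $K_0=e^{C_0L}$, with $C_0$ a large constant. Define
$$K_j=K_0^{j+1},\qquad \varepsilon_0=1/K_0,\qquad\varepsilon_{j+1}=\varepsilon_jK_j^{-5L^2}.$$
Let $J=\lceil D\log_2|A|\rceil+1$ and $\delta=\varepsilon_{J+1}/4$. Then $\delta^D=e^{-O(L^6)}=n^{-o(1)}$.

*Step 1: parameters bounded away from zero.* Let $P_\theta$ be the transition matrix on states and $\mu_\theta$ its stationary law. Put
$$H(\theta)=\prod_{s\in T}c_A(n\mu_\theta(s))^\kappa,\qquad I_T(\delta)=\int_{\theta\ge\delta}H\,d\pi .$$
If $\theta\ge\delta/2$, all entries of $P_\theta^D$ are at least $n^{-o(1)}$. Therefore, for nonnegative vectors $\nu$,
$$\big|\|\nu\|_1-1\big|+\|\nu P_\theta-\nu\|_1\le n^{-0.1}\ \Longrightarrow\ \nu=\mu_\theta\,(1+O(n^{-0.05}))\tag{3}$$
entrywise. By (2), typical sequences then have $F=(1+o(1))H(\theta)$. Thus
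$$\Sigma_T\ge\tfrac12I_T(\delta/2).\tag{4}$$

If the entries of $\theta$ change by factors within $e^{\pm\eta}$, those of $\mu_\theta$ change by factors within $e^{\pm2|A|^D\eta}$. This follows from the spanning tree formula for $\mu_\theta$; see [13]. Take $\eta=|A|^{-2D}/(10\kappa)$. Changes within $e^{\pm2\eta}$ then alter $H$ by a factor of at most 2. The distributions within factors $e^{\pm\eta}$ of a given $p$ have Dirichlet measure at least
$$e^{-O(L)}\prod_ap(a)^{1/2}.\tag{5}$$

Steps 2 and 3 prove that, for every tree,
$$\Sigma_T\le C\,I_T(\delta).\tag{6}$$

*Step 2: improving an arbitrary parameter.* Fix $\theta$. Let $F^*(\theta)$ be the maximum of $F$ over $\theta$-typical sequences, and let $\nu(x)=N(x)/n$ for a maximizing sequence. Put
$$\bar\theta=\Big(1-\frac1n\Big)\theta+\frac1{n|A|},\qquad\rho=n^{-0.2},\qquad\sigma(x)=\rho\big(\nu(x)+n^{-0.15}\big).$$
For a parameter $\vartheta$ define the measure on states
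$$m_\vartheta=\sum_{t\ge0}(1-\rho)^t\sigma P_\vartheta^t,\qquad\bar m=m_{\bar\theta}.$$
Its mass is $1+|A|^Dn^{-0.15}$, and its entries are at least $n^{-0.35}$. Typicality gives $\nu\le\sigma+(1-\rho)\nu P_{\bar\theta}$, hence $\nu\le\bar m$.

Let $S_j$ be the set of leaves $s$ for which some $a$ satisfies
$$\bar\theta(a|s)<1/K_j\quad\text{and}\quad\bar m(s)\bar\theta(a|s)<\varepsilon_j .$$
These sets decrease, so some $j\le J$ has $|S_{j+1}|\ge|S_j|/2$. Put $S=S_j$. We claim that
$$F^*(\theta)\le C^{|S|+1}\prod_{s\in T}c_A(n\bar m(s))^\kappa.\tag{7}$$
For $s\in S$, use the first part of (2). For $s\notin S$ we have $\theta(\cdot|s)\ge n^{-o(1)}$. If $N(s)\ge n^{0.64}$, then all $N(s,a)\ge n^{0.6}$, and the second part of (2) applies. Otherwise $R_s\le Cn^{0.64\kappa}\le c_A(n\bar m(s))^\kappa$. This proves (7).

Let $\vartheta$ be given by Lemma 3.2 below, with $K=K_j$ and $\varepsilon=\varepsilon_j$. Its entries are at least $4\delta$. Each $s\in S_{j+1}$ has a symbol $a$ with
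$$m_\vartheta(s)\vartheta(a|s)\ge\tfrac12K_0\,\bar m(s)\bar\theta(a|s),$$
by either alternative in part (ii) of that lemma. By part (i), the ratios that are less than 1 lose only a constant factor in total. Since $\kappa\ge\frac12$, and (3) applies to $m_\vartheta$, we obtain from (7)
$$F^*(\theta)\prod_{s\in S,a}\bar\theta(a|s)^{1/2}\le C^{|S|+1}K_0^{-|S|/4}H(\vartheta)\prod_{s\in S,a}\vartheta(a|s)^{1/2}.\tag{8}$$

*Step 3: integration.* Let $h_S$ be the integral of $H\,\mathbf 1\{\theta\ge\delta\}$ over the coordinates in $S$ with respect to $\pi$. It is a function of the other coordinates. Outside $S$ we have $\vartheta=\bar\theta=\theta(1+O(n^{-0.9}))$. Hence (5) and (8) give
$$F^*(\theta)\le C\big(e^{O(L)}K_0^{-1/4}\big)^{|S|}\,h_S(\theta)\prod_{s\in S,a}\bar\theta(a|s)^{-1/2}.$$
The constant in $O(L)$ does not depend on $C_0$.

Bound the right side by its sum over all $S\subseteq T$, and integrate. For one leaf, the Dirichlet integral of $\prod_a\bar\theta(a|s)^{-1/2}$ is $O((\log n)^{|A|})=e^{O(L)}$. For large $C_0$ we get
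$$\int F^*d\pi\le C\,I_T(\delta)\big(1+|A|^{-D}\big)^{|T|}\le Ce\,I_T(\delta).$$
Together with Lemma 7.1(b), this proves (6).

*Step 4: the split.* Take a parameter $\theta'\ge\delta$ for $T'$, and let $s$ be the leaf that is split. Give $0s$ the distribution $\theta'(\cdot|s)$. Let the other children range within factors $e^{\pm\eta}$ of it. By (5), this range has measure $n^{-o(1)}$. All stationary probabilities are $n^{-o(1)}$, so on this range the value of $H$ for $T$ is at least $n^{\kappa(|A|-1)-o(1)}$ times the value for $T'$. Therefore
$$I_T(\delta/2)\ge n^{\kappa(|A|-1)-o(1)}I_{T'}(\delta).$$
Now apply (4) to $T$ and (6) to $T'$. □

The next lemma says that very small transition probabilities can be raised at almost no loss in the frequency of any leaf. Its proof uses the value function of a Markov chain, as in classical perturbation theory (compare [15]).

*Lemma 3.2:* In the setting of Step 2, let $K\ge K_0$ and $n^{-0.1}\le\varepsilon\le1/K_0$. Let $S$ be the set of leaves for which some $a$ has $\bar\theta(a|s)<1/K$ and $\bar m(s)\bar\theta(a|s)<\varepsilon$. Put $Z=|A|^{D+2}$. There is a parameter $\vartheta$, equal to $\bar\theta$ outside $S$, such that:

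(i) all ratios $m_\vartheta(s)/\bar m(s)$ and $\vartheta(a|s)/\bar\theta(a|s)$, of which there are at most $Z$, are at least $e^{-1/Z}$;

(ii) for all $s\in T$ and $a\in A$, either $\vartheta(a|s)\ge1/K$ or $m_\vartheta(s)\vartheta(a|s)\ge\varepsilon K^{-4L^2}$.

*Proof:* Let $\phi(t)=t-e^{-\tau t}$, with $\tau=Z\log(3Z\log n)$. Choose the coordinates of $\vartheta$ in $S$ to maximize
$$\sum_{s\in T}\phi\Big(\log\frac{m_\vartheta(s)}{\bar m(s)}\Big)+\sum_{s\in S,a}\phi\Big(\log\frac{\vartheta(a|s)}{\bar\theta(a|s)}\Big).$$
Every argument $t$ of $\phi$ is at most $2\log n$. The maximum is attained in the interior and is at least $-Z$. Hence $\sum e^{-\tau t}\le3Z\log n$, which gives (i). The derivatives $\phi'$ at the maximizer are at least 1, and their sum is at most some $W=e^{O(L)}$.

*The value function.* Write $m=m_\vartheta$ and $M=(1-\rho)P_\vartheta$, so that $m=\sigma+mM$. Write $xa$ for the state that follows $x$ on the symbol $a$. If $x$ ends in the leaf $s$, let $r(x)=\phi'_s/m(s)$, where $\phi'_s$ is the derivative in the term of $s$ in the first sum. Put
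$$V=(I-M)^{-1}r,\qquad U=V-\min V+1/\varepsilon,\qquad G(x)=m(x)U(x).$$
Since $\sigma V=mr\le W$, we have $\rho\min V\le W$. Thus
$$h:=U-MU=r+\rho(1/\varepsilon-\min V)$$
satisfies $h\ge-W$ and $m|h|\le3W$. It follows that
$$MU\le2U,\qquad\sigma U=mh\le3W.\tag{9}$$

We shall need the bound
$$m(x)M(x,xa)\,|U(xa)-U(x)|\le15W.\tag{10}$$
To prove it, let $\lambda=MU(x)$ and $f=\min\{U,\lambda\}$. Then $m(f-Mf)=\sigma f\le3W$. So the nonnegative function $\min\{MU,\lambda\}-Mf$ has $m$-integral at most $6W$. Its value at $x$ is $M(U-\lambda)^+(x)$. This is at least $M(U-\lambda)^-(x)$, because $M(U-\lambda)(x)=\rho\lambda\ge0$. Finally $m(x)|\lambda-U(x)|\le3W$, and (10) follows.

*Small transitions.* Let $G(s)=\sum_{x\succeq s}G(x)$. We claim that
$$\vartheta(a|s)<1/K\ \Longrightarrow\ \vartheta(a|s)G(s)\ge1/4.\tag{11}$$
For $s\notin S$ this follows from $m(s)\vartheta(a|s)\ge\varepsilon/2$ and $U\ge1/\varepsilon$. For $s\in S$, the optimality condition says that
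$$\frac{\phi'_{s,a}}{\vartheta(a|s)}+(1-\rho)\sum_{x\succeq s}m(x)U(xa)$$
does not depend on $a$. Its average under $\vartheta(\cdot|s)$ is at most $W+2G(s)$, by (9). Hence $\vartheta(a|s)\ge1/(W+2G(s))$, which gives (11).

*Heavy states.* Suppose $G(x)\ge60|A|W$. If $a$ is a most likely symbol at $x$, then (10) gives
$$U(xa)\ge U(x)/2,\qquad G(xa)\ge G(x)/(4|A|).$$
Moreover $\sigma(x)\le m(x)/2$ by (9), so some predecessor sends mass at least $m(x)/(2|A|)$ to $x$. By (10), the same two inequalities hold for this predecessor.

Call $x$ *heavy* if $G(x)\ge60|A|W(4|A|)^D$. From a heavy state one can take $D$ such steps, forward or backward.

If $\vartheta(a|s)<1/K$, then (11) provides a state $x\succeq s$ with
$$\vartheta(a|s)G(x)\ge\tfrac14|A|^{-D}.\tag{12}$$
For large $C_0$, this state is heavy and remains heavy through $D$ backward steps. By (10), it also satisfies $U(xa)\le KU(x)$.

*Heavy states have bounded value.* Let $x^*$ minimize $U$, so that $U(x^*)=1/\varepsilon$. Let $x'$ be heavy and agree with $x^*$ in its last $i<D$ symbols. Follow most likely symbols from $x'$ for $D$ steps, reaching the state $z=z_1^D$. Then $U(z)\ge2^{-D}U(x')$.

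Let $p$ be the postfix of $x^*$ of length $i+1$. Call $t\in\{0,\dots,D-1\}$ *blocked* if $\vartheta(z_{t+1}|xz_1^t)<1/K$ for some state $x\succeq p$. By (9), a transition of probability at least $1/K$ multiplies $U$ by at most $4K$. If no $t$ is blocked, then $U(z)\le(4K)^DU(x^*)$.

Otherwise take the largest blocked $t$, and let $s$ be the leaf involved. Then $s\succeq pz_1^t$. Indeed, a shorter leaf would also be the leaf of $x'z_1^t$, where $z_{t+1}$ is most likely. Let $x''\succeq s$ be the state given by (12) for $a=z_{t+1}$. No later step is blocked, so
$$U(z)\le(4K)^DU(x''z_{t+1})\le(4K)^{D+1}U(x'').$$
Going $t$ steps backward from $x''$ gives a heavy state that ends in $p$.

In both cases, $U(x')$ is at most $(16K)^{D+1}$ times the value of $U$ at $x^*$, or at a heavy state that agrees with $x^*$ in more symbols. By iteration, every heavy state satisfies
$$U\le\varepsilon^{-1}(16K)^{(D+1)^2}.$$
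Inserting this in (12) proves (ii). □

## IV. Inconsistency of the NML estimator

**Proof of Theorem 2.4**

Fix positive rational distributions $q_b$ on $A$, $b\in A$, with $q_0\ne q_1$. Let $\mathcal S$ be the weakly compact set of stationary laws under which the symbol following $b00$ has law $q_b$, given the whole past. If a member of $\mathcal S$ has full support, the strings $b00$ are its contexts.

Markov chains with positive rational transition probabilities are dense in $\mathcal S$. To see this, mix a member with one of full support and take Markov approximations. Hence the ergodic members of full support form a dense $G_\delta$ set.

Call a sample *misleading* if no NML tree has all the strings $b00$ as leaves. For each $N$, consider the laws under which some sample of size $n\ge N$ is misleading with probability greater than $1-1/N$, where $n$ may depend on the realization. These laws form an open set. By Baire's theorem it suffices to prove that this set is dense, a method familiar from Bayesian inconsistency [4]. Thus fix a positive rational chain $Q^0\in\mathcal S$, of order $j\ge3$.

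Let $n_1$ tend to infinity through integers with $D(n_1)\ge2\sqrt{\log n_1}$. Put
$$k=\lceil2\sqrt{\log n_1}\,\rceil,\qquad l=\lfloor0.9k\rfloor .$$
Take $n\in[n_1,n_1^{1.2}]$ from Lemma 4.1 below, and let $D=D(n)\ge k$. Choose $k'$ such that $m=|A|^{k'}$ lies in $[\log^2n,|A|\log^2n)$. For $y\in A^{k'}$ define
$$x_y=1\cdots1\,y\,0^l10\in A^D,\qquad u_y=y\,0^l100 .$$
We use four trees, each refining the previous one.

- The internal nodes of $T^\circ$ are the strings of length less than $k$ in which $00$ occurs at most as a prefix.
- The tree $T^1$ adds all strings of length less than $j$ that do not end in any $b00$.
- The tree $T'$ adds all proper postfixes of the strings $x_y$.
- The tree $T$ adds all proper postfixes of the strings $u_y$.

All $b00$ are leaves of $T'$. The tree $T$ splits the leaf $100$, and $|T|-|T'|\le m+O(D)$.

Take the process of Lemma 4.2 below. With probability tending to 1, part (a) of that lemma and monotonicity show that every tree having all $b00$ as leaves has criterion at least
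$$B-1,\qquad B:=-\log\mathrm{ML}_{T'}+\log\Sigma_{T^\circ}+\Gamma(T').$$
By part (b) and Lemma 4.1, the criterion of $T$ is at most
$$B-(\beta+1)m+\beta m+O(D\log n)=B-m+o(m).$$
So the sample is misleading. Since these processes converge to $Q^0$, density follows. □

*Lemma 4.1:* There is $n\in[n_1,n_1^{1.2}]$, depending only on $n_1$, such that
$$\log\Sigma_T(n)\le\log\Sigma_{T^\circ}(n)+O(D\log n).$$

*Proof:* Write $\Sigma^\circ=\Sigma_{T^\circ}$ and $M=|T^\circ|$. Let $\lambda$ be the growth rate of the number of strings without $00$. Then $\log\lambda>0.48$ and $M\asymp\lambda^k$. At least $cM$ leaves have the form $000v$ with $v$ nonempty.

Let $\theta^0$ be the first-order chain of maximal entropy that avoids $00$. Under $\theta^0$, any admissible continuation of length $i$ has probability at least $c\lambda^{-i}$. Consider the parameters $(1-1/k)\theta^0+\theta'/k$ with $\theta'\ge1/(2|A|)$. They have $\pi$-measure at least $k^{-CM}$. Every leaf is free of $00$ after its first two symbols are deleted. So under these parameters it is produced, from any past, with probability at least $ck^{-3}\lambda^{-k}$. Lemma 7.1(c) gives
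$$\log\Sigma^\circ(t)\ge\kappa M\log(t/M)-CM\log k,\qquad t\ge n_1.\tag{13}$$

Put $n_2=\lceil n_1^{1.1}\rceil$. Let $n$ maximize $\log\Sigma^\circ(t)-Mt/n_2$ over all $t\ge0$. Compare with $t=n_2$, using (13) and Lemma 7.1(a). This yields $n_2k^{-C}\le n\le Cn_2\log k$. By maximality,
$$\Sigma^\circ(n-r)\le\Sigma^\circ(n)\,e^{-Mr/n_2},\qquad0\le r\le n.\tag{14}$$

The string $000$ is a leaf of all four trees. For a sequence $x$, let $r$ and $q$ be the numbers of zeros and of other symbols in its list, and let $p=r/(r+q)$.

Delete these $r$ zeros from $x$, obtaining $x'$. The lists of the other leaves of $T^\circ$ are unchanged, so
$$\mathrm{ML}_{T^\circ}(x)=\mathrm{ML}_{T^\circ}(x')\,p^r(1-p)^q.$$
The sequence $x$ is determined by $x'$ and the $q+1$ run lengths of zeros in the list. As $\binom{r+q}{r}p^r(1-p)^q\le1$, the sequences with a given $r$ contribute at most $\Sigma^\circ(n-r)$ to $\Sigma^\circ(n)$.

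Put $p_0=n^{-1/(l-3)}$. Since $\log n\le0.3k^2$, we have $Mp_0\ge e^{k/10}$ for large $k$. Also $p_0\le1/2$. Let $K$ be a sufficiently large fixed power of $k$. We distinguish three classes of sequences.

*Class 1: $q\le n/K$.* The leaves $000v$ with $v$ nonempty have total count at most $k(q+1)$. By Lemma 7.1(a), (2) and concavity, the logarithm of the contribution of this class to $\Sigma^\circ(n)$ is at most
$$\kappa M\log(Cn/M)-cM\log(K/2k).$$
By (13), the contribution is at most $e^{-M}\Sigma^\circ(n)$.

*Class 2: $q>n/K$ and $r>p_0q$.* By (14), this class contributes at most
$$n\exp\big(-k^{-C}e^{k/10}\big)\,\Sigma^\circ(n).$$

The internal nodes of $T^\circ$ are closed under prefixes, and $T$ has $O(mD)$ new leaves. By Lemma 7.2, passing from $T^\circ$ to $T$ multiplies these two contributions by at most $\exp(O(\log^4n))=\exp(O(k^8))$. Thus Classes 1 and 2 contribute $o(\Sigma^\circ(n))$ to $\Sigma_T(n)$.

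*Class 3: $q>n/K$ and $r\le p_0q$.* Let $T''$ be $T$ pruned at $0^l10$ and $0^l100$. It has $O(D)$ leaves that are not leaves of $T^\circ$. Let $\varrho$ count the maximal runs of at least $l-3$ zeros in the list of $000$. The two pruned nodes are visited at most $2\varrho+O(D)$ times, so
$$\mathrm{ML}_T\le|A|^{2\varrho+O(D)}\mathrm{ML}_{T''}.$$
By Lemma 7.2, Class 3 contributes at most $n^{O(D)}$ times the normalized sum of $|A|^{2\varrho}\mathrm{ML}_{T^\circ}$ over the class. For fixed $x'$ and $r$, summing over run lengths gives
$$\sum|A|^{2\varrho}p^r(1-p)^q\le(1-p)^{-1}\big(1+|A|^2p^{l-3}\big)^{q+1}\le C,$$
because $p\le p_0$. By (14), the total is at most $n^{O(D)}\Sigma^\circ(n)$. □

It remains to construct a process that rewards the new leaves of $T$ and no others. We suppress random fluctuations elsewhere by rotor walks, a standard derandomization of Markov chains [8].

*Lemma 4.2:* There are processes in $\mathcal S$, converging weakly to $Q^0$ as $n_1\to\infty$, under which the following holds with probability tending to 1.

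(a) Every tree $\tilde T$ of depth at most $D$ having all $b00$ as leaves satisfies $\log\mathrm{ML}_{\tilde T}\le\log\mathrm{ML}_{T'}+1$. If it does not refine $T'$, then $\log\mathrm{ML}_{\tilde T}\le\log\mathrm{ML}_{T'}-\sqrt n$.

(b) $\log\mathrm{ML}_T\ge\log\mathrm{ML}_{T'}+(\beta+1)m-O(\log n)$.

*Proof:* Call an internal node *maximal* if all its children are leaves. Regard $Q^0$ as a parameter for $T^1$. For each maximal node $w\ne00$ of $T^1$, move mass $1/D$ between the symbols 0 and 1 at the leaf $0w$, so that its distribution differs from that at $1w$ by at least $1/D$. The resulting parameter $\theta$ has entries at least $c$ and denominators $O(D)$.

*The process.* After $b00$, draw the next symbol from $q_b$. Every other state $x$ has a rotor, which cycles through a list of $O(D)$ symbols in the exact proportions $\theta(\cdot|x)$. At $x$, the process emits the next symbol of this rotor, with one exception. If $x$ ends in $0^l10$ and the rotor shows 0, the process emits 1 instead, unless $x$ is an *active* state $x_y$.

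A clock resets every $n$ steps and activates all $x_y$. Let $N_y$ and $\hat Q_y$ be the length and the empirical distribution of the list of $u_y$ since the last reset. The state $x_y$ is deactivated as soon as $N_y\ge n^{0.95}$, or
$$N_y\ge n^{0.9}\quad\text{and}\quad N_y\,\mathrm{KL}(\hat Q_y\|q_1)\ge2\beta+2 .$$
This describes a finite Markov chain. Take any stationary version. Its clock is uniform, and its output belongs to $\mathcal S$.

The rotors give exact long-run proportions, and the exceptional states have probability at most $q_0(0)^{l-3}\to0$. So every weak limit has the transition probabilities of $Q^0$ and equals $Q^0$.

*Counts.* Call a transition *regular* unless it emits 0 after $0^l10$. Consider the sample window and the windows of length $n^{0.99}$ that follow the last two resets up to time $n$. In each of them, every regular transition satisfies
$$N(x,a)\ge cN(x)-n^{0.6}.$$
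This holds deterministically at rotors, and with probability tending to 1 elsewhere, by Azuma's inequality.

Every state $x$ not containing $0^l100$ is reached from the most frequent state by appending $1^Dx$, and all these transitions are regular. Its count is therefore at least $n^{-o(1)}$ times the window length. In particular, every $x_y$ is deactivated within $n^{0.99}$ steps after these resets.

With probability tending to 1, the sample thus contains one whole period of activity and no part of another. Each $x_y$ is then followed by 0 at least $n^{0.9}$ times. A state in the sample that contains $0^l100$ is reached from some $x_y0$ by regular transitions. Hence every state occurring in the sample has count at least $n^{0.8}$.

*Proof of (a).* Consider a leaf of $T'$ other than the $b00$ and the $x_y$. All states below it emit symbols in common proportions, with discrepancy $O(D)$. By the chi-square bound on divergence, splitting all such leaves down to depth $D$ gains at most
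$$|A|^D\,O(D^2)\,n^{-0.8}=o(1).$$
The leaves $x_y$ cannot be split. This proves the first assertion.

If $\tilde T$ does not refine $T'$, some maximal node $w\neq00$ of $T'$ is not internal in $\tilde T$. The children $0w$ and $1w$ have counts $n^{1-o(1)}$. Their empirical distributions differ by at least $n^{-0.1}$. For a maximal node of $T^1$, this is due to the perturbation. For the parent of an $x_y$, it holds because $x_y$ is followed by 0 at least $n^{0.9}$ times and its siblings never are.

By Pinsker's inequality, the split at $w$ gains at least $n^{0.8-o(1)}$. Apply the first assertion to the common refinement of $\tilde T$ and $T'$ to obtain the second.

*Proof of (b).* The list of each $u_y$ is i.i.d. with law $q_1$. By the invariance principle and the law of the iterated logarithm, the divergence condition for deactivation is met before $n^{0.95}$ with probability tending to 1. By Markov's inequality, with probability tending to 1 it is met for at least half of the $y$. Finally,
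$$\log\frac{\mathrm{ML}_T}{\mathrm{ML}_{T'}}\ge\sum_yN(u_y)\mathrm{KL}(\hat Q_{u_y}\|q_1)-N(100)\mathrm{KL}(\hat Q_{100}\|q_1).$$
The last term is $O(\log n)$ with probability tending to 1, by the method of types. □

## V. Computation of the NML estimator

**Proof of Theorem 2.5**

We use the gap version of bounded three-dimensional matching, due to Petrank [19]. There are constants $B$ and $\varepsilon>0$ with the following property. Given $r$ elements and a family of triples, with each element in at most $B$ triples, it is NP-hard to distinguish two cases: some disjoint triples cover all elements, or no disjoint triples cover $(1-\varepsilon)r$ elements.

Let $K$ be a large constant. In this proof, the constants in $O(\cdot)$ do not depend on $K$. Put $J=3K$, $h=\lceil3\log_2r\rceil$ and $\ell=2h+5$. Take any $n$ with $\ell^3\le\log n\le r$.

*Tokens and frames.* A *token* is a string
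$$[u,b]=0^{h+2}\,1\,u\,b\,1,\qquad u\in A^h,\ b\in A.$$
In a concatenation of tokens, $0^{h+2}$ occurs only where a token starts.

An *index* $i$ is an element or a triple. It has a sequence of elements $v_{i1},\dots,v_{iJ}$ and a bit $c_i$. For an element, the sequence repeats that element, and $c_i=0$. For a triple, it repeats each member $K$ times, and $c_i=1$.

Choose distinct labels $\mathsf a_1,\dots,\mathsf a_4$, $\langle i,j\rangle$ and $\langle v\rangle$ in $A^h$, all starting with 0. A *frame* is a string
$$[1^{h-k}y,0]\,[\mathsf a_1,0]\,[\mathsf a_2,0]\ \prod_{j=1}^J\big([\langle i,j\rangle,0]\,[\langle v_{ij}\rangle,b_j]\big)\ [\langle i,J+1\rangle,a]\,[\mathsf a_3,0]\,[\mathsf a_4,0],$$
where the product denotes concatenation, $y\in A^k$, $b_j\in\{0,1\}$ and $a\in A$.

Let $z_i$ be the part of the frame strictly between $y$ and $a$, with all $b_j=c_i$. Its length $Z=\Theta(K\ell)$ does not depend on $i$ or $k$. Choose $W=|A|^k$ so that
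$$\lambda:=(|A|-1)Z\log n/W\in[K,|A|K).$$
Then $W=\Theta(\ell\log n)$ and $k<h$. Put $D_1=Z+k$, and assume $D_1\le D=o(\log n)$.

*Trees.* Write $\mathsf c_v=0^{h+2}1\langle v\rangle$. The internal nodes of the tree $G$ are the postfixes of the following strings:

- two consecutive tokens in a sequence of frames, followed by a proper prefix of the next token, unless that prefix is some $\mathsf c_v$;
- each $\mathsf c_v$ without its first symbol.

Every $\mathsf c_v$ is a leaf of $G$, and $|G|=O((rK+W)\ell^2)$. The strings $yz_i$ with $y\in A^{k-1}$ are the *terminal nodes* of $i$. Their $W$ children are *terminal leaves*.

Put $\Lambda=\log(n/(Wr\ell))$. Apply Lemma 5.1 below with the following gains. Internal nodes of $G$ and terminal nodes of elements have gain $n^{0.1}$. Terminal nodes of triples have gain $\kappa|A|(\Lambda-3K\log4+\lambda)$. All other gains are zero.

Penalties differ by only $n^{o(1)}$, so the estimated tree contains all nodes of gain $n^{0.1}$ as internal nodes. Keep only those of its internal nodes that are postfixes of an internal node of positive gain. This raises the criterion by at most $o(1)$. Call the result $T$.

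Let $\xi_i$ be the fraction of the terminal nodes of $i$ that are internal in $T$. For elements, $\xi_i=1$. Let $d_v$ be the sum of $\xi_i$ over the triples containing $v$. Define
$$\psi(d)=(3+d)\,\mathrm{KL}\Big(\frac d{3+d}\,\Big\|\,\frac14\Big),$$
with binary divergence. Then $\psi(d)\ge c(d-1)^2$ on $[0,B]$. Put
$$\Xi(\xi)=\Lambda\sum_i\xi_i+K\sum_v\Big(3\log\frac34-d_v\log4+\psi(d_v)\Big)+\lambda\,\#\{i:\xi_i>0\}+\frac{|G|\log n}W .$$

*Lower bound.* We show that
$$\log\Sigma_T\ge\kappa W\big(\Xi(\xi)-O(r\log K)\big).$$
Let $\nu$ be the stationary process of independent frames in which $y$, $i$ and $a$ are uniform, and the bit after $\mathsf c_v$ is 1 with probability $d_v/(3+d_v)$. By the construction of $G$, each leaf of $T$ with positive $\nu$-probability is a memory word of $\nu$.

Define $\theta^0(\cdot|s)=\nu(\cdot|s')$, where $s'$ is the longest postfix of $s$ of positive probability. Under $\theta^0$, the longest postfix of the past that has positive probability grows at every step. So from any past, the process follows $\nu$ after $D_1$ steps.

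At terminal leaves, where $\nu$ allows all symbols, let $\theta\ge1/(2|A|)$ be arbitrary. At other leaves let $\theta=(1-1/D_1)\theta^0+\theta'/D_1$, with $\theta'\ge1/(2|A|)$. From any past, a terminal leaf of $i$ then occurs within $O(K\ell)$ steps with probability at least
$$\frac c{Wr}\prod_j\nu(c_i|\mathsf c_{v_{ij}}).$$
Any other leaf occurs within $D_1+1$ steps with probability at least $(c/D_1)^{D_1}$.

Apply Lemma 7.1(c). The terminal leaves give the first two terms of $\Xi$, with error $O(r\log K)$. Each other leaf contributes at least $\kappa(\log n-O(D_1\log D_1))>0$. There are at least
$$|G|+\#\{i:\xi_i>0\}\big((|A|-1)Z-O(\ell)\big)$$
such leaves, because postfixes of $z_i$ longer than $3\ell$ lie outside $G$ and differ for different $i$. They give the last two terms, since $\ell\log n=O(W)$ and $(|G|+rZ)D_1\log D_1=o(rW)$.

*Upper bound.* Suppose an exact cover exists. Let $T^*$ consist of $G$ and all terminal nodes of the elements and of the triples in the cover, with their postfixes. Let $\xi^*$ be the corresponding vector. We show that
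$$\log\Sigma_{T^*}\le\kappa W\big(\Xi(\xi^*)+O(r)\big).$$
Let $N_i$ be the count of the token $[\langle i,1\rangle,0]$. Tokens cannot overlap, so $\sum_iN_i\le n/\ell+1$. For any $\theta$ and any $\theta$-typical sequence,
$$N(z_i)+W\le(N_i+n^{0.9})\prod_j\Big(\theta(c_i|\mathsf c_{v_{ij}})+\frac1K\Big).$$
By concavity, the terminal leaves of $i$ contribute at most $\kappa W\log(C(N(z_i)+W)/W)$ to $\log F$. Sum over the $4r/3$ indices used, apply concavity to the $N_i$, and note that for $p\in[0,1]$,
$$3\log\Big(1-p+\frac1K\Big)+\log\Big(p+\frac1K\Big)\le3\log\frac34-\log4+\frac8K .$$
This gives the first two terms of $\Xi(\xi^*)$, up to $O(r)$. There are at most $|G|+(|A|-1)Z\cdot4r/3$ other leaves, each with $R_s\le Cn^\kappa$. Lemma 7.1(b) completes the bound.

*Decoding.* Subtract the gains from both bounds. The cost $\Gamma$ favors $T$ over $T^*$ by at most $O(rW)$. Near-minimality of $T$ and $\lambda\ge K$ therefore give
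$$\sum_v\psi(d_v)+\sum_{\text{triples }i}\big(\mathbf 1\{\xi_i>0\}-\xi_i\big)=O\Big(\frac{r\log K}K\Big).$$
For large $K$, the triples with $\xi_i>0$ cover all but an arbitrarily small fraction of the elements exactly once. Discarding those that overlap leaves disjoint triples covering at least $(1-\varepsilon)r$ elements. So the estimator distinguishes the two cases.

For (a), take $D=D_1=O(K\log r)$ and $n$ a multiple of $|A|^{D+1}$ with $\ell^3\le\log n\le r$. The table of counts is computable in time polynomial in $r$.

For (b), an instance of 3-SAT reduces to one with $r\le v^{c_1}$, for a constant $c_1\ge1$. Take $\log n\asymp r^{1/(2c_1)}$. Then $D_1\le C\log\log n\le D(n)$, and time polynomial in $n$ is $2^{O(\sqrt v)}$. □

*Lemma 5.1:* Let $D=o(\log n)$, and let a number $\gamma_w\in[0,n^{0.1}]$ be given for each string $w$ of length less than $D$. In time polynomial in $n$, one can construct a sample such that, uniformly in $T$,
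$$\log\mathrm{ML}_T=\mathrm{const}+\sum_{w\text{ internal in }T}\gamma_w+o(1).$$
If $|A|^{D+1}$ divides $n$, its counts can be computed in time polynomial in $|A|^D$ and $\log n$.

*Proof:* Let $N_0=\lfloor n|A|^{-D-1}\rfloor$. Put $\chi(0)=1$, $\chi(1)=-1$, and $\chi=0$ otherwise. Let $\alpha_w=|A|^{D-1-l(w)}$, where $l(w)$ is the length of $w$. Let $e_w$ be an integer within 1 of $\sqrt{\gamma_wN_0/(2\alpha_w)}$.

Give $x\in A^{D+1}$ the count $N_0+\sum e_w\chi(b)\chi(a)$, where the sum is over all occurrences of strings $bwa$ in $x$. Since $\sum\chi=0$, these positive counts are balanced at every state. An Eulerian circuit realizes them, and
$$N(bw,a)=\alpha_w\big(N_0+u_b+u'_a+e_w\chi(b)\chi(a)\big)$$
for some $u_b,u'_a=O(n^{0.56})$.

By Taylor expansion, the split at $w$ raises $\log\mathrm{ML}$ by $2\alpha_we_w^2/N_0+O(n^{-0.3})=\gamma_w+O(n^{-0.3})$. Appending fewer than $|A|^{D+1}$ symbols to reach length $n$ preserves this estimate. There are $n^{o(1)}$ nodes, so the errors sum to $o(1)$. □

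## VI. Discussion

For a finite context tree, NML is consistent throughout the range $o(\log n)$, as BIC is. For an infinite tree, the cost of a leaf depends on a growing amount of structure elsewhere in the tree. Lemma 3.1 shows that every split still costs at least its BIC price, asymptotically, at depths $o((\log n)^{1/6})$. Lemma 4.1 shows that at depth $2\sqrt{\log n}$, a refinement with $\log^2n$ new leaves can cost $o(1)$ per leaf.

The critical exponent, between $1/6$ and $1/2$, is not determined here. The counterexample has full support, but we do not claim that its transition probabilities are continuous or bounded away from zero. Whether NML can fail under those conditions remains open.

The order $\log\log n$ in Theorem 2.5(b) matches a simple randomized algorithm. Suppose $D|A|^D=o(\log n)$ and $\Gamma$ is easily evaluated. There are then $n^{o(1)}$ trees, and $F\le n^{o(1)}\Sigma_T$ by (2) and (15). Estimating (1) by simulation minimizes the criterion to within a constant, with high probability, in time $n^{1+o(1)}$.

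## VII. Appendix

*Lemma 7.1:* Let $D=o(\log n)$. The following bounds are uniform over trees of depth at most $D$.

(a) Any set of sequences contributes to $\Sigma_T$ at most the maximum of $F$ on that set. In particular, $\log\Sigma_T(t)\le\kappa|T|\log(C(t/|T|+1))$ for all $t\ge0$.

(b) Sequences that are not $\theta$-typical contribute $o(1)$ to $\mathrm E_\theta F$, uniformly in $\theta$.

(c) Suppose that for every $\theta\in\Theta$ and every past, each leaf $s$ occurs within $\ell$ steps with probability at least $p_s$, where $p_s/\ell\ge n^{-1/2}$. Then
$$\Sigma_T(n)\ge\tfrac12\pi(\Theta)\prod_{s\in T}(cnp_s/\ell)^\kappa .$$

In particular,
$$\log\Sigma_T(n)=\kappa|T|\big(\log n+O(D)\big).\tag{15}$$

*Proof:* Part (a) follows from (1), (2) and concavity. For (b), Azuma's inequality bounds the probability of atypicality by $\exp(-n^{0.2-o(1)})$, while $F\le\exp(n^{o(1)})$. For (c), binomial domination and Chernoff's bound give $N(s)\ge cnp_s/\ell$ for all leaves, with probability at least $1/2$. Taking $\Theta=\{\theta\ge1/(2|A|)\}$ gives (15). □

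*Lemma 7.2:* Let the internal nodes of $T^\circ$ be closed under prefixes. Let $T$ refine $T^\circ$ and have $m$ new leaves. If $f\ge0$ depends only on the initial string and the lists of the common leaves, then
$$\sum_xf(x)\mathrm{ML}_T(x)\le(n+1)^{3|A|m}\sum_xf(x)\mathrm{ML}_{T^\circ}(x).$$

*Proof:* Fix an initial string and lists of the common leaves, realized by some sequence $x$. A sequence is determined by its initial string and its lists at all leaves of $T$. The sum of $\mathrm{ML}_s$ over all lists of length at most $n$ is at most $(n+1)^{|A|}$. So the new leaves contribute a factor of at most $(n+1)^{|A|m}$ on the left.

Prefix closure implies that the current leaf of $T^\circ$ and the next symbol determine the next leaf. Thus $x$ is a walk on the leaves of $T^\circ$. Permute the list of each split leaf, keeping its last entry fixed. Every such permutation again describes a walk, by the last-exit characterization of Eulerian trails [1].

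For each split leaf, these permutations have total $\mathrm{ML}_s$ at least $(n+1)^{-|A|-1}$, by the method of types. There are at most $m$ split leaves. Comparing the two bounds proves the lemma. □

The last lemma is the counterpart of Lemmas 3.1 and 3.2 of [3].

*Lemma 7.3:* Let $Q$ be stationary and ergodic, and let $D(n)=o(\log n)$.

(a) If $s$ is internal in $T_0$, some fixed finite refinement below $s$ raises $\log\mathrm{ML}$ by at least $cn$, eventually almost surely.

(b) If $s_0$ is a context, then almost surely
$$\max_{u\succeq s_0,\ l(u)\le D(n)}N(u)\,\mathrm{KL}\big(\hat Q_u\|Q(\cdot|s_0)\big)=o(\log n).$$

*Proof:* For (a), martingale convergence shows that some finite extension of $s$ changes the law of the next symbol. The ergodic theorem and the strict form of Jensen's inequality give the claim.

For (b), the list of $u$ is an initial part of an i.i.d. sequence with law $Q(\cdot|s_0)$. Fix $\eta>0$. Apply the chi-square bound and Hoeffding's maximal inequality on dyadic blocks. The probability that the statistic exceeds $\eta i$ at some list length up to $2^{i+1}$ is $O(i\,e^{-c\eta i})$. Only $e^{o(i)}$ strings $u$ are relevant for $n\le2^{i+1}$, so the Borel–Cantelli lemma applies. □
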